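# Attainable Guarantees for k-medians Clustering in Any Dimension and a Characterization of the Tropical Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every $n$-point sample in $[0,1]$ admits $k$ medians of total cost at most $n/(2(2k-1))$, and $2k$ equally spaced points attain this bound. We extend this fact to every dimension $d$ for the tropical (Hilbert) norm. Let $P$ be an alcoved polytope with Ehrhart polynomial $L$, and let $t$ be the largest real root of $L(t)=(d+1)k$. As $k\to\infty$, the worst-case cost per point in $P$ is $d/((d+1)t)+O(t^{-5/2})$. It is exactly $d/((d+1)t)$ if $t$ is a positive integer and the coordinate sums of the lattice points of $tP$ are equidistributed modulo $d+1$. In that case a sample of $(d+1)k$ points attains it.

We also prove a converse. For any norm and any convex body, asymptotically worst samples need at least $(d+1-o(1))k$ points, and $(d+1+o(1))k$ points suffice if and only if the norm is tropical up to a linear map. For $\ell_p$ with $1<p\le\infty$ and $d\ge2$, no samples of size $O(k)$ are asymptotically worst.

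## 1 Introduction

An instance of the $k$-medians problem is a sample $\xi=(x^1,\dots,x^n)$ in a normed space. One looks for a set $\sigma$ of at most $k$ centers such that

$$F(\xi,\sigma)=\sum_{i=1}^n \operatorname{dist}(x^i,\sigma)\to\min. \tag{1}$$

We ask what cost can be guaranteed when only a region containing the sample is known.

For the segment $[0,1]$, the guarantee $n/(2(2k-1))$ and its attainability were announced in [Khachay et al., 2017], with an argument for $k=2$. The general case appeared in [Khachay and Khachay, 2019].

In higher dimensions, the results known to us for growing $k$ determine only the leading term. For polygons in the Euclidean plane, [Haimovich and Magnanti, 1988] showed that the uniform distribution and a randomly placed hexagonal grid are asymptotically optimal against each other. For any norm, a random shift and Zador's theorem [Graf and Luschgy, 2000] give the leading term in the same way. These arguments give no exact values and no boundary correction. Nor do they say how large a worst sample must be.

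We obtain exact values and the boundary correction, in every dimension, for alcoved polytopes in the tropical norm. This norm is Hilbert's projective metric in logarithmic coordinates. Its medians are studied in [Lin and Yoshida, 2018, Sabol et al., 2024], and tropical distances are used to cluster histograms [Nielsen and Sun, 2017] and phylogenetic trees [Lenzen and Weis, 2026]. We then show that the clustering problem itself singles out this norm: it is the only one whose asymptotically worst samples can have $d+1$ points per center, the least possible ratio.

## 2 Problem Statement and the Main Results

We use the zero-sum game of [Khachay et al., 2017], with the segment replaced by a convex body $X$ in a normed space $\mathbb R^d$. The first player picks $\xi\in X^n$, the second picks $\sigma\subset\mathbb R^d$ with $|\sigma|\le k$, and the payoff is (1). Put

$$\Phi_k(\xi)=\min_{|\sigma|\le k}F(\xi,\sigma),\qquad v_*(n,k)=\max_{\xi\in X^n}\Phi_k(\xi),\qquad w(k)=\sup_n\frac{v_*(n,k)}n .$$

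Thus $w(k)$ is the best guarantee per point that holds for all samples.

For $x=(x_1,\dots,x_d)$ set $x_0=0$. The *tropical norm* is

$$\|x\|=\max_{0\le i\le d}x_i-\min_{0\le i\le d}x_i .$$

The *walls* $x_i-x_j\in\mathbb Z$, $0\le i<j\le d$, cut $\mathbb R^d$ into simplices called *alcoves*. An *alcoved polytope* is a $d$-dimensional polytope $P$ given by inequalities $x_i-x_j\le a_{ij}$ with integers $a_{ij}$ [Lam and Postnikov, 2007]. Its positive integer dilates are unions of alcoves. Its Ehrhart polynomial

$$L(t)=c_0t^d+c_1t^{d-1}+\dots$$

counts the lattice points of $tP$ for positive integers $t$. Here $c_0=\operatorname{vol}P$, and $c_1$ is half the lattice surface area. The *color* of $y\in\mathbb Z^d$ is $y_1+\dots+y_d \bmod (d+1)$.

**Theorem 1.** *Let $X=P$ be an alcoved polytope with the tropical norm. Let $m\ge1$ be an integer such that $mP$ contains exactly $k$ lattice points of each color.*

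*(i) For every $n$ and every $\xi\in P^n$ there is a set $\sigma\subset P$ of $k$ centers with*

$$F(\xi,\sigma)\le \frac{d\,n}{(d+1)m}. \tag{2}$$

*(ii) If $n$ is a multiple of $(d+1)k$, then $v_*(n,k)$ equals the right-hand side of (2). Hence $w(k)=d/((d+1)m)$.*

The hypothesis holds in the following cases.

* **The cube** $[0,1]^d$, when $d+1$ divides $m+1$, since each row of lattice points is then evenly colored. For $k=(m+1)^d/(d+1)$ we get
$$w(k)=\frac{d}{(d+1)\big(((d+1)k)^{1/d}-1\big)} .$$
For $d=1$ this covers every $k$ and reads $1/(2(2k-1))$.
* **The simplex** $1\ge x_1\ge\dots\ge x_d\ge0$, when $\gcd(m,d+1)=1$. The lattice points of its $m$-th dilate correspond to nonnegative integer tuples $(b_0,\dots,b_d)$ with sum $m$ and color $\sum_j jb_j$. A cyclic shift adds $m$ to the color, so $k=\frac1{d+1}\binom{m+d}d$.
* **The triangle of probability vectors in $\mathbb R^3$**, with the Manhattan distance and centers in the triangle. This is the previous case for $d=2$ with distances doubled. The guarantee is $4/(3m)$ for $k=(m+1)(m+2)/6$ and $3\nmid m$.

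For the remaining $k$, the same formula gives the first two terms.

**Theorem 2.** *Fix an alcoved polytope $X=P$ with the tropical norm. Let $t$ be the largest real root of $L(t)=(d+1)k$, and let $t_0=((d+1)k/c_0)^{1/d}$. As $k\to\infty$ through all integers,*

$$w(k)=\frac d{(d+1)t}+O(t^{-5/2})=\frac d{d+1}\left(\frac1{t_0}+\frac{c_1}{d\,c_0\,t_0^2}\right)+O(t_0^{-5/2}).$$

Requiring the centers to lie in $P$ changes neither theorem. Indeed, take $a_{ij}=\max_P(x_i-x_j)$. The map $x\mapsto(\min_j(a_{ij}+x_j))_{i=0}^d$, read modulo constant vectors, is a nonexpansive retraction onto $P$.

Now let the norm be arbitrary, with unit ball $B$. We call it tropical if a linear change of coordinates makes it so. Let $k$ run through an infinite set of integers. Samples $\xi_k\in X^{n_k}$ are *asymptotically worst* if $\Phi_k(\xi_k)=(1-o(1))\,n_kw(k)$.

**Theorem 3.** *Fix any norm on $\mathbb R^d$ and any convex body $X$.*

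*(i) Asymptotically worst samples satisfy $\liminf n_k/k\ge d+1$.*

*(ii) Such samples with $n_k/k\to d+1$ exist if and only if the norm is tropical.*

*(iii) Let $d\ge2$. Suppose that $B$ is strictly convex, or that $B$ tiles $\mathbb R^d$ by translations and the norm is not tropical. Then asymptotically worst samples satisfy $n_k/k\to\infty$. This applies to $\ell_p$ for $1<p\le\infty$.*

Throughout, $\varphi(x)=(1-\|x\|)_+$. Note that $\int\varphi=\operatorname{vol}B/(d+1)$.

## 3 Proof of Theorem 1

### 3.1 Reducing to Barycentric Coordinates

For the tropical norm, $\varphi$ is the classical hat function of the triangulation by alcoves, a linear box spline [de Boor et al., 1993]. We need this fact in the following form.

**Lemma 1.** *The vertices $y^0,\dots,y^d$ of an alcove have distinct colors. If $x=\sum_j\lambda_jy^j$ is a convex combination of them, then $\|x-y^j\|=1-\lambda_j$. Moreover,*

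$$\sum_{j=0}^d\|x-y^j\|=d,\qquad \sum_{y\in\mathbb Z^d}\varphi(x-y)=1. \tag{3}$$

*Proof.* After an integer translation and a permutation of coordinates, $y^j=e_1+\dots+e_j$. So the colors are distinct. The $i$-th coordinate of $x-y^j$ is $-(\lambda_0+\dots+\lambda_{i-1})$ for $i\le j$, and $\lambda_i+\dots+\lambda_d$ for $i>j$. The maximum minus the minimum is $1-\lambda_j$. This gives the first identity.

By continuity, it suffices to prove the second identity for $x$ interior to the alcove. If $y\in\mathbb Z^d$ and $\|x-y\|<1$, the open segment from $x$ to $y$ meets no wall. Hence $y$ is one of the $y^j$, and the sum is $\sum_j\lambda_j=1$. ∎

### 3.2 Upper Bound

Let $\sigma_j$ consist of the points $y/m$, where $y\in mP\cap\mathbb Z^d$ has color $j$. For $x\in P$, the point $mx$ lies in an alcove contained in $mP$. By (3),

$$\sum_{j=0}^d\operatorname{dist}(x,\sigma_j)\le \frac dm .$$

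Summing over the sample shows that one of $\sigma_0,\dots,\sigma_d$ satisfies (2).

### 3.3 Attainability

For any $y$ and $\sigma$ we have $\operatorname{dist}(y,\sigma)\ge1-\sum_{c\in\sigma}\varphi(y-c)$. Sum this over $N$ distinct lattice points and use (3). After scaling by any real $m>0$, we get

$$\Phi_k(\xi)\ge\frac{N-k}m\quad\text{for every sample $\xi$ of $N$ distinct points of } m^{-1}\mathbb Z^d. \tag{4}$$

The sample $P\cap m^{-1}\mathbb Z^d$ has $N=(d+1)k$ points, so it attains (2). Repeating all its points equally often proves (ii). ∎

## 4 Proof of Theorem 2

The second expression for $w(k)$ follows from the first, because $t=t_0-c_1/(dc_0)+O(1/t_0)$. The case $d=1$ follows from Theorem 1 by scaling, so let $d\ge2$. Constants in this section depend only on $P$.

### 4.1 Lower Bound and a Naïve Upper Bound

Put $m=\lfloor t\rfloor$ and $\theta=t-m$. Since $L(t)/L(m)=1+d\theta/m+O(m^{-2})$, inequality (4) gives

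$$w(k)\ge\frac1m\Big(1-\frac{k}{L(m)}\Big)=\frac d{(d+1)m}\Big(1-\frac\theta m+O(m^{-2})\Big)=\frac d{(d+1)t}+O(t^{-3}).$$

Using Section 3.2 at an integer scale below $t$ would leave an error of order $t^{-2}$, which is the size of the boundary term. We shall instead use the scales $m$ and $m+1$ on different parts of $P$.

### 4.2 Counting Lattice Points

Translate $P$ by an integer vector so that $x_i-x_{i-1}\ge1$ on $P$ for $1\le i\le d$. Then $r(x)=x_2/x_1$ maps $P$ onto a compact interval $J\subset(1,\infty)$. For $e\in J$, the form $x_2-ex_1$ is proportional to no $x_i-x_j$. So the hyperplanes $x_2=ex_1$ are uniformly transversal to the facets of $P$.

**Lemma 2.** *Let $\Lambda$ be a color class. Let $K$ be $\mathbb R^d$ or a half-space $x_2\le ex_1$ with $e\in J$. Then, uniformly in $e$,*

$$\#(\Lambda\cap mP)=\frac{L(m)}{d+1}+O(m^{d-2}),$$

$$\#(\Lambda\cap K\cap(m+1)P)-\#(\Lambda\cap K\cap mP)=\frac{d\,m^{d-1}}{d+1}\operatorname{vol}(P\cap K)+O(m^{d-2}).$$

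*Proof.* Write the inequality of a facet $G$ as $\alpha_G(x)\le a_G$, where $\alpha_G=x_i-x_j$. Let $|\cdot|$ be the volume in its hyperplane, normalized by the lattice. Put $e_0=-(1,\dots,1)$. Any $e_l$ with $l\notin\{i,j\}$ is parallel to $G$ and has color 1. So $\Lambda$ has density $1/(d+1)$ in every lattice hyperplane parallel to $G$.

Change the right-hand sides defining $mP$ from $ma_G$ to $ma_G+b_G$, with bounded integers $b_G$, by one unit at a time. Each step adds or removes the points of $\Lambda$ in a convex subset of a lattice hyperplane. Up to translation, this subset is given by the inequalities of $m(G\cap K)$ with right-hand sides changed by $O(1)$. By transversality, its volume is $m^{d-1}|G\cap K|+O(m^{d-2})$. Therefore the number of points of $\Lambda\cap K$ in the polytope changes by

$$\frac{m^{d-1}}{d+1}\sum_Gb_G|G\cap K|+O(m^{d-2}).$$

For $b_G=a_G$, the sum is $d\operatorname{vol}(P\cap K)$ by the divergence theorem. The hyperplane $x_2=ex_1$ contributes nothing, as it contains the origin. This proves the second claim.

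For $K=\mathbb R^d$ and $b_G=\alpha_G(e_1)$, the new polytope is $mP+e_1$, and the sum vanishes by the same theorem. Translation by $e_1$ permutes the colors cyclically, so the first claim follows. ∎

### 4.3 Blending Two Scales

We show that, for every large real $t$ and every $\xi\in P^n$, there is $\sigma$ with

$$|\sigma|\le\frac{L(t)}{d+1}+O(t^{d-3/2}),\qquad \frac{F(\xi,\sigma)}n\le\frac d{(d+1)t}+O(t^{-5/2}). \tag{5}$$

Applying (5) to $t-Ct^{-1/2}$, with a large constant $C$, then proves the theorem.

**Construction.** Keep $m=\lfloor t\rfloor$ and $\theta=t-m$, and put $\eta=m^{-1/2}$. Let $H$ be the distribution function of $r(x)$ for $x$ uniform in $P$. It is Lipschitz, and strictly increasing on $J$. Take $U$ uniform in $[0,1)$ and define

$$I=\{u\in\mathbb R:(H(u)-U)\bmod 1<\theta\},\qquad s(u)=\frac1\eta\int_u^{u+\eta}\mathbf 1_I,\qquad \tau(x)=m+s(r(x)).$$

The function $\mathbf 1_I$ can jump only at $a=H^{-1}(U)$ and $b=H^{-1}((U+\theta)\bmod1)$. Each of these points has a bounded density. We discard the null event that one of them is rational. The function $s$ is piecewise linear, with slopes $0,\pm1/\eta$ and breakpoints among $a,b,a-\eta,b-\eta$. Also $\mathbb E\,\tau(x)=t$ for every $x\in P$.

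For each sample point $x$, take the first alcove, in a fixed enumeration, that contains $x^*=\tau(x)x$. When $\tau(x)$ is an integer, consider only alcoves inside $\tau(x)P$. Let $Y$ be the set of vertices of the chosen alcoves, and put

$$\sigma_j=\{y/\tau(y):y\in Y\text{ has color }j\}.$$

**The number of centers.** Let $K_I=\{x:x_1>0,\ r(x)\in I\}$ and

$$M=(mP\setminus K_I)\cup((m+1)P\cap K_I).$$

We have $\operatorname{vol}(P\cap K_I)=\theta\operatorname{vol}P$. On lattice points with $x_1>0$, the indicator of $K_I$ is a signed sum of at most three indicators of sets $K$ from Lemma 2. Hence $M$ contains $L(t)/(d+1)+O(m^{d-2})$ lattice points of each color.

Let $y\in Y$ come from $x$, so that $r(y)=r(x)+O(1/m)$. If $r(y)$ is farther than $2\eta$ from $a$ and $b$, then $\tau(x)=m+\mathbf 1_I(r(y))$, and hence $y\in M$. Also, every point of $Y\setminus M$ lies within $O(1)$ of $mP$ and outside $mP\cap(m+1)P$. So it lies within $O(1)$ of the boundary of $mP$.

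By transversality, only $O(\eta m^{d-1})$ lattice points are that close to the boundary and have $r(y)$ within $2\eta$ of $a$ or $b$. Thus every $\sigma_j$ satisfies the first bound in (5).

**The cost.** Fix a sample point $x$. Let $y^0,\dots,y^d$ be the vertices of its alcove, and let $\lambda_0,\dots,\lambda_d$ be their barycentric coordinate functions. Put $\delta_j=\tau(y^j)-\tau(x)$. Then $\delta_j=O(1/(m\eta))=O(\eta)$, and

$$\sum_j\Big\|\frac{y^j}{\tau(y^j)}-x\Big\|=\frac{1+O(m^{-3/2})}{\tau(x)}\,D,\qquad D=\sum_j\|y^j-(x^*+\delta_jx)\|. \tag{6}$$

By (3), $D=d+O(\eta)$ always. For a large constant $C$, consider two exceptional events.

1. The point $r(x)$ is within $C/m$ of one of $a,b,a-\eta,b-\eta$. This has probability $O(1/m)$.
2. The slope $s'(r(x))$ is nonzero, and $x^*$ is within $C\eta$ of a wall. Since $1\le|x_i-x_j|=O(1)$ for $i\ne j$, this confines $s(r(x))$ to a fixed subset of $[0,1]$ of measure $O(\eta)$. A nonzero slope means that $s(r(x))$ equals $(e-r(x))/\eta$ or $1-(e-r(x))/\eta$, with $e\in\{a,b\}$. So $a$ or $b$ lies in a fixed set of measure $O(\eta^2)$, and the probability is again $O(1/m)$.

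Suppose that neither event occurs. If $s'(r(x))=0$, all $\delta_j$ vanish and $D=d$. Otherwise all the points $x^*+\delta_jx$ lie in the alcove, and Lemma 1 gives

$$D=d-\sum_j\delta_j\langle\nabla\lambda_j,x\rangle,\qquad \delta_j=s'(r(x))\langle\nabla r(x^*),y^j-x^*\rangle+O(m^{-3/2}).$$

Barycentric coordinates satisfy $\sum_j\langle\nabla\lambda_j,x\rangle(y^j-x^*)=x$. Moreover $\langle\nabla r(x^*),x\rangle=0$, because $r$ is constant on rays. Hence $D=d+O(m^{-3/2})$.

It follows that $\mathbb E|D-d|=O(m^{-3/2})$. Since $\mathbb E(1/\tau(x))=1/t+O(t^{-3})$, equation (6) yields

$$\mathbb E\sum_j\operatorname{dist}(x,\sigma_j)\le d/t+O(t^{-5/2}).$$

Summing over the sample, we find $U$ and $j$ for which $\sigma_j$ satisfies (5). ∎

## 5 Proof of Theorem 3

The norm is now arbitrary. Scale $X$ to volume 1, put $h=k^{-1/d}$, and write $\xi,n$ for $\xi_k,n_k$. We use three classical results.

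* **Zador's theorem** [Graf and Luschgy, 2000, Theorem 6.2]. There is $Q>0$, depending only on the norm, such that $\min_{|\sigma|\le k}\int_X\operatorname{dist}(x,\sigma)\,dx=(Q+o(1))h$ for every convex body $X$ of volume 1.
* **The Venkov–McMullen theorem** [McMullen, 1980]. A convex body that tiles by translations is a polytope and admits a face-to-face lattice tiling. Each of its $(d-2)$-faces is parallel to exactly four or six facets. Such a face lies in four or three tiles of that tiling, respectively.
* **Zhitomirskii's theorem** [Zhitomirskii, 1929]. If every $(d-2)$-face lies in three tiles, then the polytope is the Voronoi cell of the lattice for some inner product.

### 5.1 The Leading Term

This subsection adapts the standard random shift and ball bound; compare [Haimovich and Magnanti, 1988, Graf and Luschgy, 2000].

Repeat periodically an optimal set of $\lfloor\sqrt k\rfloor$ centers for the uniform distribution on a cube. After a suitable scaling, the period tends to zero, and we obtain a periodic set $\Gamma$ with three properties:

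* its density is at most $k$;
* the mean distance to it is at most $(Q+o(1))h$;
* in each translate of $\Gamma$, at most $k$ points are nearest to some point of $X$.

A uniformly random translate shows that $w(k)\le(Q+o(1))h$. Samples approximating the uniform distribution give the reverse inequality. So

$$w(k)=(Q+o(1))h. \tag{7}$$

**Lemma 3.** *Put $Q_0=\frac d{d+1}(\operatorname{vol}B)^{-1/d}$. Then $Q\ge Q_0$, with equality if and only if $B$ tiles by translations. In that case, $\Gamma$ may be taken to be the lattice of a tiling by balls.*

*Proof.* Dilate $X$ to volume $k\operatorname{vol}B$, and let $\sigma$ be optimal for the uniform distribution. We have $\operatorname{dist}(x,\sigma)=1-\sum_{c\in\sigma}\varphi(x-c)+g(x)$, where

$$g(x)=(\operatorname{dist}(x,\sigma)-1)_++\sum_c\varphi(x-c)-\max_c\varphi(x-c)\ge0 .$$

Averaging over $X$ gives $Q\ge Q_0$.

If equality holds, the mean of $g$ tends to zero. By averaging, there are balls of radii tending to infinity on which $\int g\to0$. Two centers at distance at most $2-\varepsilon$ contribute an amount to $\int g$ that is bounded below in terms of $\varepsilon$. So does a point at distance at least $1+\varepsilon$ from $\sigma$. Recenter at these balls and pass to a subsequence. The sets $\sigma$ converge locally to a 2-separated set with covering radius 1, so $B$ tiles.

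Conversely, a lattice tiling by balls, of suitable density $(1-o(1))k$, has the three properties above with $Q_0$ in place of $Q$. By (7), $Q\le Q_0$. ∎

### 5.2 Small Samples

We first show that the optimal cost is asymptotically convex in the number of centers.

**Lemma 4.** *Fix $\theta\in[0,1]$ and $\gamma>0$. For large $k$, any $\xi\in X^n$, and any finite nonempty sets $\sigma^0,\sigma^1$, there is $\sigma$ with*

$$|\sigma|\le(1-\theta)|\sigma^0|+\theta|\sigma^1|+\gamma k,\qquad F(\xi,\sigma)\le(1-\theta)F(\xi,\sigma^0)+\theta F(\xi,\sigma^1)+\gamma nh .$$

*Proof.* Replace each $\sigma^i$ by a maximal $(\gamma h/2)$-separated subset. This costs at most $\gamma nh/2$. For a large constant $A$, the body $X$ has an $Ah$-net of at most $\gamma k/2$ points. Include this net in $\sigma$.

Cut space into cubes of side $A'h$. Call a sample point *interior* if its ball of radius $Ah$ lies inside its cube. For a large constant $A'$ and a suitable shift of the cubes, at most $\gamma n/(2A)$ points are not interior. The net serves these points at cost at most $\gamma nh/2$. An interior point of a cube $Z$ is served by the net together with $\sigma^i\cap Z$ at least as well as by $\sigma^i$.

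Let $f_Z^i$ be the total distance from the interior points of $Z$ to $\sigma^i$. Consider the linear program in the variables $\theta_Z\in[0,1]$:

$$\sum_Z\big((1-\theta_Z)f_Z^0+\theta_Zf_Z^1\big)\to\min,$$

$$\sum_Z\big((1-\theta_Z)|\sigma^0\cap Z|+\theta_Z|\sigma^1\cap Z|\big)\le(1-\theta)|\sigma^0|+\theta|\sigma^1| .$$

The point $\theta_Z\equiv\theta$ is feasible, and an optimal vertex has at most one fractional coordinate. Use $\sigma^{\theta_Z}\cap Z$ in each cube with integral $\theta_Z$, and both sets in the remaining cube. By separation, that cube adds only $O(1)$ centers. ∎

**Lemma 5.** *Asymptotically worst samples satisfy $n\ge(d+1-o(1))k$. If $n/k\to d+1$, then $B$ tiles by translations.*

*Proof.* Put $\rho=nQh/(dk)$, so that $\Phi_k(\xi)=(d+o(1))\rho k$. We claim that

$$\min_\sigma\big(F(\xi,\sigma)+\rho|\sigma|\big)\ge(d+1-o(1))\rho k, \tag{8}$$

where $\sigma$ may have any size.

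Suppose not. Then, along a subsequence, there are sets $\sigma^1$ of size $\kappa k$ with $F(\xi,\sigma^1)\le(d+1-\beta-\kappa)\rho k$, for a fixed $\beta>0$. In particular, $\kappa\le d+1$. Fix a small $\theta>0$ and define $\kappa_0$ by $(1-\theta)\kappa_0+\theta\kappa+\theta^2=1$. By (7), some $\sigma^0$ of size at most $\kappa_0k$ has cost at most

$$(d\kappa_0^{-1/d}+o(1))\rho k=\big(d-\theta(1-\kappa)+O(\theta^2)+o(1)\big)\rho k .$$

Lemma 4 with $\gamma=\theta^2$ gives at most $k$ centers of cost at most $(d-\beta\theta+O(\theta^2)+o(1))\rho k$. This contradicts the value of $\Phi_k(\xi)$ and proves (8). Taking $\sigma=\xi$ in (8) gives the first assertion.

Now let $n/k\to d+1$, and dilate everything by $1/\rho$. Then (8) says that $F(\xi,\sigma)+|\sigma|\ge n-o(n)$ for all $\sigma$. Define the *saving* of a group $S$ of sample points with center $c$ as

$$\sum_{x\in S}(1-\|x-c\|)-1 .$$

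Any family of disjoint groups has total saving at most $o(n)$, since each remaining point can be made its own center.

Fix $\delta>0$. First remove pairs at distance less than $1/2$, as long as possible. Each pair saves more than $1/2$. Next, while some $c$ has $\sum_x\varphi(x-c)>1+\delta$ over the remaining points, remove those in $c+B$. Each such group has bounded size and saves more than $\delta$. So only $o(n)$ points are removed in all.

For the rest, $\sum_x\varphi(x-c)\le1+\delta$ for every $c$. Integrating over $c\in\rho^{-1}X+B$ gives

$$(1-o(1))\,k\operatorname{vol}B\le(1+\delta)\rho^{-d}.$$

But $\rho^dk\operatorname{vol}B\to(Q/Q_0)^d$. As $\delta$ is arbitrary, $Q\le Q_0$, and Lemma 3 applies. ∎

### 5.3 Samples of Linear Size

**Lemma 6.** *Suppose that there are asymptotically worst samples with $n=O(k)$.*

*(a) If $B$ tiles by translations, there is a locally finite multiset $T$ such that*

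$$\sum_{y\in T}\varphi(x-y)\ \text{ is a positive constant on }\mathbb R^d. \tag{9}$$

*(b) If $d\ge2$, then $B$ is not strictly convex.*

*Proof.* Partition space periodically into nearest-point cells $Z_c$, $c\in\Gamma$. In case (a), dilate so that the cells are translates of $B$, up to boundaries. In case (b), dilate by $1/h$. For a finite multiset $S$, put

$$\operatorname{gain}(S,z)=\sum_{x\in S}\|x-z\|-\min_c\sum_{x\in S}\|x-c\| .$$

Let $u$ be uniform over a period. By (7), $\mathbb EF(\xi,\Gamma+u)\le\Phi_k(\xi)+o(k)$. At most $k$ shifted cells meet the sample, and each of their centers can be moved to a median of its cluster. Therefore

$$\mathbb E\sum_{c\in\Gamma}\operatorname{gain}\big(\xi\cap(Z_c+u),\,c+u\big)=o(k). \tag{10}$$

At this scale, $\Phi_k(\xi)>\gamma n$ for a constant $\gamma>0$. So a maximal $\gamma$-separated subset $\xi^\circ$ of $\xi$ has more than $k$ points. For each integer $R\ge1$, separation gives

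$$\sum_{x\in\xi^\circ}\#(\xi\cap(x+RB))=O_R(k).$$

By Markov's inequality, there are constants $M_R$ such that at least $k/2$ points $x\in\xi^\circ$ satisfy $\#(\xi\cap(x+RB))\le M_R$ for all $R$ at once. Call these points *good*.

*Case (a).* Here (10) says that $\int\operatorname{gain}(\xi\cap(z+B),z)\,dz=o(k)$. By averaging, we can choose a good point $x$ for each $k$ so that the integral over $x+RB$ tends to zero for every $R$. Move this point to the origin. Along a subsequence, the samples converge locally to a locally finite multiset $T\ni0$.

For almost every $z$, no point of $T$ lies on the boundary of $z+B$. Fatou's lemma then gives $\operatorname{gain}(T\cap(z+B),z)=0$ almost everywhere. So almost every $z$ is a local maximum of the locally Lipschitz function $\sum_{y\in T}\varphi(\cdot-y)$. This function is therefore constant, and its value at the origin is at least 1.

*Case (b).* Call a cell $Z_c$ *regular* if its volume is at least $1/4$ and $Z_c\subset c+RB$. Cells of smaller volume cover at most a quarter of space.

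Suppose that $Z_c\not\subset c+RB$. A segment from $c$ then reaches a point at distance $R$ from both $c$ and $\Gamma$. So $Z_c$ lies within distance $2R$ of the set $\{\operatorname{dist}(\cdot,\Gamma)\ge R\}$. Take a maximal $R$-separated subset of that set. The balls of radius $3R$ about its points cover all such cells. The balls of radius $R/2$ do not overlap, and $\operatorname{dist}(\cdot,\Gamma)\ge R/2$ on them. Hence these cells cover a proportion at most $2\cdot6^d(Q+o(1))/R$ of space. Fix $R$ so large that regular cells cover at least half of space, and put $M=M_{2R}$.

Suppose that $B$ is strictly convex. The set of medians of a nonempty $S$ then has volume zero. Otherwise a sum of the convex functions $\|x-\cdot\|$ would be constant on an open set, so each would be affine there, which is impossible for $d\ge2$. By compactness, there is $\delta>0$ such that

$$\operatorname{vol}\{z:\operatorname{gain}(S,z)\le\delta\}\le2^{-M-3}$$

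for all nonempty multisets $S$ of at most $M$ points in a ball of radius $2R$.

A good point $x$ falls in a regular cell with probability at least $1/2$. Given that cell modulo the period, its center is uniform on a set of volume at least $1/4$. Its cluster is one of at most $2^M$ nonempty submultisets of $\xi\cap(x+2RB)$. So, with probability at least $1/4$, the point $x$ lies in a regular cell whose gain exceeds $\delta$. Such a cell contains at most $M$ sample points. The left side of (10) is thus at least $\delta k/(8M)$, a contradiction. ∎

### 5.4 Reducing to Root Systems

The remaining step is geometric.

**Proposition.** *If $B$ tiles by translations and (9) holds for a locally finite multiset $T$, then the norm is tropical.*

This is trivial for $d=1$. Let $d\ge2$, and assume $0\in T$.

Let $G$ be a $(d-2)$-face of $B$, lying between the facets $u=1$ and $u'=1$, where $u,u'$ are linear forms. Take a relative interior point $p$ of $\operatorname{conv}(0,G)$. The function $\varphi$ is not affine near $p$. If $p$ lay on the boundary of no ball $y+B$, $y\in T$, then all summands in (9) would be concave near $p$. Having a constant sum, they would all be affine there, a contradiction.

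So finitely many translated facets cover the relative interior of $\operatorname{conv}(0,G)$. It follows that *$B$ has a facet parallel to the hyperplane $u=u'$.*

Thus three distinct facet directions are parallel to $G$, and $G$ lies in three tiles. By Zhitomirskii's theorem, $B$ is the Voronoi cell of a lattice $\Lambda$. Its facets lie in the hyperplanes $2\langle\alpha,x\rangle/|\alpha|^2=1$, where $\alpha$ runs through a set $\mathcal R$ that generates $\Lambda$ and contains all its shortest vectors.

Let $\alpha,\beta\in\mathcal R$ give the two facets at $G$. The three tiles at $G$ are centered at $0,\alpha,\beta$, so the facets parallel to $G$ correspond to $\pm\alpha,\pm\beta,\pm(\alpha-\beta)$. The italicized statement now makes $\alpha/|\alpha|^2-\beta/|\beta|^2$ proportional to $\alpha-\beta$. Hence $|\alpha|=|\beta|$.

The adjacency graph of the facets is connected, so $\mathcal R$ is exactly the set of shortest vectors. Normalize $|\alpha|^2=2$. Distinct elements of $\mathcal R$ then have inner product at most 1, and adjacent ones have inner product 1.

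Such a lattice is a root lattice [Rajan and Shende, 1996], and in our case there is a short proof. Let $\alpha\ne\beta$ in $\mathcal R$ have $c=\langle\alpha,\beta\rangle>0$. As $\mathcal R$ is the vertex set of the polar of $B$, we can write

$$\alpha-\beta=\sum_i\mu_i(\alpha-\beta_i),\qquad \mu_i>0,$$

with $\beta_i$ adjacent to $\alpha$. Pairing with $\alpha$ gives $\sum\mu_i=2-c$. Pairing with $\beta$ gives $\sum\mu_i\langle\alpha-\beta_i,\beta\rangle=c-2$. So $\langle\beta_i,\beta\rangle\ge1+c$ for some $i$, which forces $\beta_i=\beta$ and $c=1$.

All inner products are therefore integers, and $\mathcal R$ is a root system with roots of equal length. It is irreducible, since the adjacency graph is connected. Moreover,

$$\|x\|=\max_{\alpha\in\mathcal R}\langle\alpha,x\rangle .$$

For type $A_d$ this is the tropical norm. It remains to exclude $D_d$ with $d\ge4$, and $E_6,E_7,E_8$.

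### 5.5 Cases D and E

We use a translation invariant modeled on the Hadwiger invariants from the theory of multiple tilings [Lev and Liu, 2019]. In this subsection, walls and alcoves refer to the hyperplanes $\langle\alpha,x\rangle\in\mathbb Z$, $\alpha\in\mathcal R$.

Let $\alpha_1,\dots,\alpha_d$ be simple roots and $\alpha_0$ the lowest root. Let $a_0=1,a_1,\dots,a_d$ be the marks of the extended Dynkin diagram, so that $\sum a_i\alpha_i=0$. Put $b_i=\langle\alpha_i,x\rangle$ for $i\ge1$, and $b_0=1+\langle\alpha_0,x\rangle$. Then $\sum a_ib_i=1$, and the fundamental alcove is given by $b_i\ge0$ for all $i$.

The ball $B$ is the union of the images of this alcove under the Weyl group $W$ [Conway and Sloane, 1999, Chapter 21]. Hence $\varphi$ is affine on every alcove. The periodic function $\psi=\sum_{z\in\Lambda}\varphi(\cdot-z)$ is invariant under the affine Weyl group and equals $b_0$ on the fundamental alcove.

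**The invariant.** Fix an odd integer $r$ with $3\le r<d$. Call a subspace $V$ of codimension $r$ *admissible* if the roots orthogonal to it form a system of type $A_r$. Write these roots as $\varepsilon_i-\varepsilon_j$, $0\le i,j\le r$. For $S\subset\{0,\dots,r\}$, define $v_S\in V^\perp$ by $\langle\varepsilon_i-\varepsilon_j,v_S\rangle=\mathbf 1_S(i)-\mathbf 1_S(j)$. Put

$$\Delta_Vf(p)=\sum_S(-1)^{|S|-1}f'(p;v_S),$$

where $f'(p;v)$ is the one-sided directional derivative. Since $r$ is odd, this does not depend on how the roots are labeled.

Let $f$ be continuous and affine on every alcove. On any flat parallel to $V$, almost every point $p$ lies only on walls that contain the flat. Suppose that no wall through such a $p$ is orthogonal to $\varepsilon_i-\varepsilon_j$. For $i,j\notin S$, the four directions $v_S,v_{S\cup\{i\}},v_{S\cup\{j\}},v_{S\cup\{i,j\}}$ then point into one closed alcove. Their terms cancel, so $\Delta_Vf(p)=0$.

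Thus, apart from a null set in each flat, $\Delta_V\varphi$ is supported on finitely many $(d-r)$-faces of alcoves. These faces are parallel to $V$ and have stabilizers of type $A_r$. Regard $\Delta_V\varphi$ as the density of a signed measure on them, with volume normalized by the weight lattice in $V$. Let $I_V$ be its total mass.

By (9), the translates of this measure by $T$ sum to zero. Also by (9), the number of points of $T$ in a translate of $B$ is positive and uniformly bounded. Evaluating the sum on $RB$ gives $\#(T\cap RB)\,I_V=O(R^{d-1})$. Hence

$$I_V=0\quad\text{for every admissible }V. \tag{11}$$

**Evaluation.** The number $I_V$ is also the integral of $\Delta_V\psi$ over the faces parallel to $V$, taken modulo $\Lambda$. Every face is conjugate, under the affine Weyl group, to a unique face $\{b_j=0:j\in J\}$ of the fundamental alcove.

The types $J$ that contribute to $\sum_VI_V$ are the paths $J=(j_1,\dots,j_r)$ in the extended diagram whose span contains only the roots of the $A_r$ system they generate. Call these paths admissible. Put $g_J=\gcd(a_i:i\notin J)$. If $g_J=1$, the quotient of $\Lambda$ by the lattice generated by $J$ is torsion-free, so $J$ is admissible.

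Modulo $\Lambda$, there are $|W|/(r+1)!$ faces of type $J$. Each has normalized volume

$$\frac{g_J}{(d-r)!\prod_{i\notin J}a_i}.$$

At a relative interior point $p$ of the fundamental face of type $J$, the invariance of $\psi$ under the stabilizer gives, for $|S|=q$,

$$\psi'(p;v_S)=\sum_{s=1}^r\langle\alpha_0,\alpha_{j_s}\rangle\Big(\min(s,q)-\frac{sq}{r+1}\Big).$$

Here the expressions in parentheses are the coefficients of the dominant conjugate of $v_S$ in the basis $\alpha_{j_1},\dots,\alpha_{j_r}$. Multiply by $(-1)^{q-1}\binom{r+1}q$ and sum over $q$. Two summations by parts give

$$\Delta_V\psi(p)=\kappa(J):=\sum_{s=1}^r(-1)^{s-1}\binom{r-1}{s-1}\langle\alpha_0,\alpha_{j_s}\rangle .$$

Summing (11) over $V$ and dropping a positive factor, we obtain

$$\sum_{J\text{ admissible}}g_J\,\kappa(J)\prod_{j\in J}a_j=0. \tag{12}$$

In types $D$ and $E$, node 0 is a leaf. If $0\in J$, then $\kappa(J)=r+1>0$. So a term can be negative only if $0\notin J$ and the neighbor of node 0 has an odd position in $J$. The table lists one positive term and all negative terms, describing each path by its marks. Every listed path has $g_J=1$.

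| Type | $r$ | A path starting at node 0 | Its term | Paths with negative terms | Their total |
|---|---|---|---|---|---|
| $D_4$ | 3 | 1,2,1 | 8 | none | 0 |
| $D_5$ | 3 | 1,2,2 | 16 | 2,2,1 (twice) | −8 |
| $D_d$, $d\ge6$ | 3 | 1,2,2 | 16 | 2,2,2 | −8 |
| $E_6$ | 5 | 1,2,3,2,1 | 72 | none | 0 |
| $E_7$ | 5 | 1,2,3,4,3 | 432 | 2,3,4,3,2 | −144 |
| $E_8$ | 7 | 1,2,3,4,5,6,4 | 23040 | 2,3,4,5,6,4,2 | −5760 |

In every case the left side of (12) is positive. This contradiction proves the Proposition. ∎

### 5.6 Conclusion and Attainability

Part (i) of Theorem 3 is contained in Lemma 5. Part (iii) follows from Lemma 6 and the Proposition, applied to any subsequence with $n=O(k)$. The norm $\ell_\infty$ is covered because the cube tiles and has $2d$ facets, whereas the tropical ball has $d(d+1)$.

For part (ii), suppose that $n/k\to d+1$. Lemma 5 shows that $B$ tiles, Lemma 6 gives (9), and the Proposition shows that the norm is tropical.

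Conversely, let the norm be tropical. By Lemma 1, the ball about a lattice point is the union of the alcoves at that point. So the balls about the points of one color tile space, and $\operatorname{vol}B=d+1$. By Lemma 3, $Q=\frac d{d+1}(d+1)^{-1/d}$.

Put $m=((d+1)k)^{1/d}$ and $\xi=X\cap m^{-1}\mathbb Z^d$. Then $n=(d+1+o(1))k$, and (4) gives

$$\Phi_k(\xi)\ge\frac{n-k}m=(Q+o(1))\,nh .$$

By (7), these samples are asymptotically worst. ∎
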